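# Not So Fast! The Cost of Resisting Attention-Grabbing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Gossner, Steiner, and Stewart (2021), drawing attention to an item raises its demand. I ask how much time a decision-maker must sacrifice so that no forced inspection moves demand by more than a small $\varepsilon$. The setting has binary values, symmetric binary signals with drift $d$, at least one good item, stationary attention strategies, and arbitrarily precise learning. Effects and delays are measured in the worst case over values and priors. With two items, the least delay is asymptotic to $d^2/(8\varepsilon^2)$ and is attained by a drift-diffusion rule. With more items and independence of irrelevant alternatives (IIA), it is asymptotic to an explicit multiple of $\varepsilon^{-2}\log(1/\varepsilon)$ and is attained by softmax attention; violating IIA is strictly faster. By contrast, tolerating sellers who pay $\varepsilon$ per inspection for a unit prize costs only $O(1/\varepsilon)$.

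**keywords:** sequential sampling, attention, manipulation, drift-diffusion, softmax

**JEL codes:** D83, D91

## 1 Introduction

Sellers compete for glances, and buyers know it. Gossner, Steiner, and Stewart (2021), henceforth GSS, explain why the competition pays. Their decision-maker (DM) inspects one item per period and buys the first one that she finds good enough. If her attention strategy is stationary and satisfies IIA, forcing an inspection of an item raises its demand. For the fastest strategy, which always inspects the most promising item, the effect survives even when learning becomes perfectly precise.

GSS take the strategy as given, or optimize it with no thought of manipulation. But the size of the effect depends on the strategy, and a consumer, a platform, or the designer of a clinical trial might want it to be small. Can the DM protect herself by allocating attention differently? If so, how, and at what cost?

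I answer these questions in the binary environment in which GSS study the fastest strategy, for stationary strategies and in the limit of precise learning. A strategy is *$\varepsilon$-resistant* if one forced inspection never changes any demand by more than $\varepsilon$. Its *delay* is the worst-case expected time that it adds to the decision. The results concern small $\varepsilon$.

Any degree of resistance is available at a finite delay, but the delay is at least of order $1/\varepsilon^2$. The reason is that, for a good item, attention eventually turns into good news. A DM who keeps only her current assessments cannot respond weakly to attention without responding weakly to news. Her choice among good items must then be settled in many small steps, and a fixed share of these steps is spent on items that she does not buy.

The optimal defenses turn out to be familiar. With two items, the DM splits attention almost evenly until the difference in evidence reaches a threshold, and then verifies the leader. This is a drift-diffusion rule. It is optimal to leading order among all stationary strategies, and every other such optimum resolves an even contest between good items by the same Brownian motion. With three or more items, the best strategy satisfying IIA is, to leading order, softmax. It is slower by a logarithmic factor, almost all of which can be saved by giving up IIA.

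The exponent two has an economic consequence. If a sale is worth one and a forced inspection costs $\varepsilon$, sellers buy at most $1/\varepsilon$ inspections in expectation. Putting up with them is therefore far quicker than deterring them. Attention-grabbing can thus persist against a DM who understands it fully and has the means to stop it.

**Related literature** The closest results are Propositions 6 and 7 of GSS (numbered as in the version of November 2020). These identify the fastest strategy for two items and compute its manipulation effect, and so describe the zero-delay end of the trade-off studied here. Liang, Mu, and Syrgkanis (2022) study manipulation when sources of information are correlated, and Candelas, Immorlica, and Lucier (2026) let sellers subsidize inspections. I know of no earlier work that designs the attention strategy to limit the effect. Fudenberg, Strack, and Strzalecki (2018) obtain evenly split attention in a Gaussian version of the model of Ratcliff (1978). There it is the efficient way to learn, whereas here it is slow and serves as a defense.

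That a martingale with small steps needs many of them to reach zero or one is the basis of lower bounds for collective coin flipping (Cleve and Impagliazzo, 1993; Khorasgani, Maji, and Mukherjee, 2019). Random walks with barriers serve as robust coins in Aspnes and Herlihy (1990). The adversaries in that literature can withhold or redraw outcomes that they have seen. A seller can only cause an honest signal to be drawn, and the cost to be bounded is only the attention paid to losers.

For three or more items, I combine a version of the representation of Luce (1959) with Rubin's exponential embedding (Davis, 1990). Normal approximation of the resulting race appears for urns in Oliveira (2008). Gottfried and Grosskinsky (2024) express a loser's progress through the density of an explosion time, an idea that I use for softmax. Those papers analyze given feedback rules, whereas the task here is to optimize over all rules.

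## 2 Manipulability and delay

There are $I\ge2$ items, each *good* ($v^j=1$) or *bad* ($v^j=-1$). In every period the DM inspects one item and receives a conditionally independent signal in $\{-1,1\}$ that equals its value with probability $\lambda\in(1/2,1)$. The *assessment* $p_t^j\in\mathbb Z$ is the prior assessment $p^j$ plus the sum of the signals about $j$. Up to scale, it is the log-odds that $j$ is good.

A stationary strategy $\beta$ inspects $j$ with probability $\beta^j(\mathbf p_t)$. It satisfies *IIA* if, for each $i$, the distribution of attention conditional on not inspecting $i$ is independent of $p^i$ wherever it is defined. This is automatic when $I=2$. The benchmark $\alpha^*$ inspects an item with the highest assessment, breaking ties uniformly.

The DM chooses the first item whose assessment reaches $N$, at time $\tau_N$. Let $D_N^j(\mathbf p)$ be the probability that she chooses $j$, given $\mathbf v$. I let $N\to\infty$, omit the rejection threshold of GSS, and assume throughout that at least one item is good. It is convenient to let the process run on after $\tau_N$.

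Let $L_if(\mathbf p)$ be the expected change in a function $f$ caused by one inspection of $i$. Then $L_iD_N^j$ is the effect on the demand for $j$ of forcing one inspection of $i$. Define *manipulability* and *delay* by
$$m(\beta)=\sup_{\mathbf v,\mathbf p,i,j}\ \limsup_{N\to\infty}|L_iD_N^j(\mathbf p)|,\qquad \Delta(\beta)=\sup_{\mathbf v,\mathbf p}\ \limsup_{N\to\infty}\big(\mathrm E\tau_N(\beta)-\mathrm E\tau_N(\alpha^*)\big).$$
A strategy is *$\varepsilon$-resistant* if it is stationary and $m(\beta)\le\varepsilon$.

I use the Attention Theorem of GSS in the following form (their Proposition 3). Under a stationary IIA strategy, forcing an initial inspection of $i$ raises the number of inspections of $i$ up to any period, and lowers that of every other item, in the sense of first-order stochastic dominance.

Write
$$d=2\lambda-1,\qquad \rho=\frac{1-\lambda}{\lambda},\qquad \eta=\frac\varepsilon d .$$
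Throughout, $\varepsilon$ is small, and $c,C$ denote positive constants that depend only on $\lambda$ and $I$. As in the coupling of GSS, each item's sequence of signals is drawn in advance. For a good item, the resulting walk ever falls $k$ levels below its start with probability $\rho^k$. In expectation, it visits that level $\rho^k/d$ times, and each level at or above its start $1/d$ times.

### 2.1 Accounting for time

Let $i^*$ be a good item with the highest prior assessment among good items, and let $p^*$ be that assessment. Let $\Sigma(\mathbf p)$ be the sum of the assessments of the good items, leaving out the highest. Put $G_N=\Sigma(\mathbf p_{\tau_N})-\Sigma(\mathbf p)$. For a bad item $j$, let $k_+^j$ count its inspections while $p_t^j<p_t^{i^*}$.

**Lemma 1** (Accounting Lemma). *For any strategy, stationary or not:*

1. *If all items are good, then $\mathrm E\tau_N-\mathrm E\tau_N(\alpha^*)\ge \mathrm EG_N/d$.*
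2. *In general, $\limsup_N(\mathrm E\tau_N-\mathrm E\tau_N(\alpha^*))\le\limsup_N \mathrm EG_N/d+\sum_{j\text{ bad}}\mathrm Ek_+^j+C$.*
3. *If $i$ is good and $j$ is bad, then for each $z$, the expected number of periods in which $p_t^i-p_t^j=z$ and one of the two is inspected is at most $1/d$.*

### 2.2 Why resistance is slow

Let $\mathbf 1_i$ be the $i$-th unit vector.

**Lemma 2** (Small Steps Lemma). *Let $\beta$ be $\varepsilon$-resistant with finite delay, and let all items be good. From any profile, almost surely exactly one item, the winner $j^*$, is inspected infinitely often. Thus $D_N^j\to u^j:=\Pr(j^*=j)$. If $W$ is the expected total number of inspections of losers, then*
$$d\,\Delta(\beta)\ge \mathrm E[p^*-p^{j^*}]+\mathrm E\sum_{j\ne j^*}(p_\infty^j-p^j),\tag{1}$$
$$\Delta(\beta)\ge(1-\eta)W-C/\eta,\tag{2}$$
$$u^j(\mathbf p+\mathbf 1_i)-u^j(\mathbf p)=\frac1\lambda\sum_{k\ge0}\rho^kL_iu^j(\mathbf p-k\mathbf 1_i)\in[-\eta,\eta].\tag{3}$$

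Both lemmas are proved in Appendix A.1. Equation (3) expresses the effect of news as a weighted sum of effects of attention.

The last expectation in (1) is at least $-C$, so an item that starts far behind the leader rarely wins. Hence $u^1(x,0,\dots,0)$ passes from $0$ to $1$ as $x$ runs over $\mathbb Z$. By (3), there is a *balanced prior* at which $|u^1-1/2|\le\eta$.

From a balanced prior, the martingale $u^1(\mathbf p_t)$ has steps of size at most $\eta$. It therefore takes at least $(1/4-\eta)^2/\eta^2$ periods in expectation to leave $[1/4,3/4]$. In each of these periods, the inspected item goes on to lose with probability at least $1/4-\varepsilon$. By (2), every $\varepsilon$-resistant strategy satisfies
$$\Delta(\beta)\ge c/\eta^2.\tag{4}$$

## 3 Two items

Let $z=p^1-p^2$. The *band strategy* of width $R$ splits attention evenly when $z=0$. Otherwise, the odds of inspecting the trailing item rather than the leader are
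$$\big(1-\rho^{R-|z|}\big)^+.$$
Attention is thus almost evenly split until $|z|$ comes within a few steps of $R$, and goes entirely to the leader when $|z|\ge R$. This is the random-walk form of the drift-diffusion model, with a slightly softened boundary.

**Theorem 1** (Drift-Diffusion Theorem). *Let $I=2$. As $\varepsilon\to0$, the infimum of the delay over $\varepsilon$-resistant strategies is*
$$\frac{d^2}{8\varepsilon^2}+O(1/\varepsilon).$$
*The band strategy of width $\lceil d/(2\varepsilon)\rceil$ is $\varepsilon$-resistant and attains this expression.*

The argument for (4) does not give the constant. It leaves open that the DM might settle the contest while mostly inspecting the likely winner, whose inspections are not wasted. Inequality (5) below rules this out. Apart from a telescoping term, all movement in the choice probability must be paid for with attention to item 1, and also with attention to item 2.

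*Proof of the lower bound.* Let the delay be finite and both items good. Write $(x,y)$ for the profile, $u=u^1$, $e^1=L_1u$, and $e^2=-L_2u$. By the Attention Theorem, $0\le e^i\le\varepsilon$. By (3), $u$ is then nondecreasing in $x$ and nonincreasing in $y$. Let $\mathcal L=\beta^1L_1+\beta^2L_2$, so that $\mathcal Lu=0$.

Let $a^i\le\eta$ be the expected absolute change in $u$ when $i$ is inspected, and put $a=\beta^1a^1+\beta^2a^2$. By (3),
$$a^1=e^1+2(1-\lambda)\big(u(x,y)-u(x-1,y)\big)=e^1+2\sum_{k\ge1}\rho^ke^1(x-k,y).$$
The weights on the right sum to $1/d$. Define
$$B_2(x,y)=2\sum_{k\ge1}\rho^k\big(u(x,y)-u(x-k,y)\big)\in[0,C\eta].$$
Since $u/d-B_2=u+2\sum_{k\ge1}\rho^ku(x-k,y)$ and each $L_i$ commutes with shifts,
$$-\mathcal LB_2=\beta^1a^1-\beta^2\Big(e^2+2\sum_{k\ge1}\rho^ke^2(x-k,y)\Big)\ge\beta^1a^1-\eta\beta^2.$$
Use $a^2\le\eta$, and define $B_1$ by exchanging the items. This gives
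$$a\le2\eta\beta^i-\mathcal LB_i\qquad\text{for } i=1,2.\tag{5}$$

Let $B=(1-u)^2B_1+u^2B_2\in[0,C\eta]$. The weights $u^2$ and $(1-u)^2$ change by at most $2a$ in expected absolute value. Hence $\mathcal LB$ differs from $(1-u)^2\mathcal LB_1+u^2\mathcal LB_2$ by at most $C\eta a$. Combining the inequalities (5) with these weights, and writing $\chi=u(1-u)$, yields
$$(1-2\chi)a\le2\eta\big(\beta^1(1-u)+\beta^2u-\chi\big)-\mathcal LB+C\eta a.$$
The probability that the current period is spent on the eventual loser is
$$w=\beta^1(1-u-e^1)+\beta^2(u-e^2)\ge\beta^1(1-u)+\beta^2u-a.$$
Therefore $(1-C\eta)a+2\chi(\eta-a)\le2\eta w-\mathcal LB$.

Take expectations and sum over periods. The martingale $u_t=u(\mathbf p_t)$ converges to $0$ or $1$, so
$$\eta\sum_t\mathrm E|u_{t+1}-u_t|\ge\sum_t\mathrm E(u_{t+1}-u_t)^2=u_0(1-u_0).$$
It follows that
$$W\ge(1-C\eta)\frac{u_0(1-u_0)}{2\eta^2}+\mathrm E\sum_tu_t(1-u_t)\Big(1-\frac{|u_{t+1}-u_t|}{\eta}\Big)-C.\tag{6}$$
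The sum is nonnegative. At a balanced prior, (2) and (6) give $\Delta(\beta)\ge1/(8\eta^2)-C/\eta$. $\square$

The upper bound is proved in Appendix A.2. The bad case is not exotic: for a strategy that treats the items symmetrically, the uninformative prior is balanced.

The sum in (6) also shows that the diffusion is forced.

**Proposition 1.** *Let $I=2$ and let both items be good. As $\varepsilon\to0$, take $\varepsilon$-resistant strategies with $\eta^2\Delta\to1/8$, and priors with $u_0\to1/2$. Then $(u_{\lfloor s/\eta^2\rfloor})_{s\ge0}$ converges in law to standard Brownian motion started at $1/2$ and absorbed at $0$ and $1$.*

## 4 More than two items

*Softmax* with parameter $\theta>0$ inspects $j$ with probability proportional to $e^{\theta p^j}$. It satisfies IIA. Let $Z_j$ be independent standard normal variables with density $\phi$, and define
$$\kappa_I=\sup_{\gamma\in\mathbb R^{I-1}}\mathrm E\,\phi\Big(\min_{j<I}(\gamma_j+Z_j)\Big)\in\Big[\frac1{2\sqrt\pi},\frac1{\sqrt{2\pi}}\Big].$$
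This is the largest own-utility slope of demand in the probit model with $I$ items and independent standard normal errors.

**Theorem 2** (Softmax Theorem). *Let $I\ge3$. As $\varepsilon\to0$, the infimum of the delay over $\varepsilon$-resistant strategies that satisfy IIA is*
$$\big(2(I-1)\kappa_I^2+o(1)\big)\,\frac{d^2}{\varepsilon^2}\log\frac1\varepsilon .$$
*For a suitable $\theta\sim\varepsilon^2/(2\kappa_I^2d^3)$, softmax is $\varepsilon$-resistant and attains this expression.*

The lower bound covers every stationary IIA strategy. It need not be symmetric, monotone, or fully mixed. The first step is to show that any candidate is a race.

**Lemma 3** (Race Lemma). *Let $I\ge3$ and $\eta<(1-\rho)/2$. Let $\beta$ be an $\varepsilon$-resistant IIA strategy with finite delay. There are functions $h_j:\mathbb Z\to[0,\infty)$, each positive at arbitrarily high levels and with $\sum_{x\ge0}h_j(x)<\infty$, such that the following holds. If $h_j(p^j)>0$ for all $j$, then $\beta^j(\mathbf p)\propto1/h_j(p^j)$. Otherwise, only items with $h_j(p^j)=0$ are inspected.*

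Let each good item run through its walk independently in continuous time, waiting at level $x$ for an exponential time with mean $h_j(x)$. By lack of memory, the jumps reproduce the DM's inspections, apart from the order of any initial moves through levels with $h_j=0$. Let $T_x^j$ be the total time that the walk takes from level $x$. The item with the smallest total time wins, and each loser ends where it stands at that moment.

To see where the logarithm comes from, suppose that waiting times shrink at rate $\theta$ per level. The race then depends on about $1/\theta$ comparable waits, and skipping one is decisive with probability of order $\sqrt\theta$. Resistance requires $\theta$ to be of order $\varepsilon^2$. The finishing times differ by a fraction of order $\varepsilon$, so losers stay in the race until their remaining time has shrunk by that factor. This takes about $\log(1/\varepsilon)/\theta$ levels. Appendix A.3 proves the lemma and shows that no irregular or asymmetric choice of waiting times does better.

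### 4.1 Failure of IIA

Under softmax, the DM keeps inspecting losers long after the outcome is practically certain. She can stop doing so by violating IIA.

**Proposition 2.** *Let $I\ge3$. For small $\varepsilon$, the infimum of the delay over all $\varepsilon$-resistant strategies lies between $c\,\varepsilon^{-2}$ and $C\varepsilon^{-2}\log\log(1/\varepsilon)$.*

In GSS, optimizing attention for given thresholds leads to IIA. Once resistance is required, IIA raises the least delay by an unbounded factor.

## 5 Deterrence and tolerance

Suppose that sellers know the values and observe the assessments. A sale is worth one, and a forced inspection costs $\varepsilon$. Under IIA the target gains at the expense of every rival, so the largest effect is its own. For IIA strategies with finite delay, $\varepsilon$-resistance therefore says precisely that, in the limit, no seller ever profits from buying a single inspection. By Theorems 1 and 2, such deterrence costs at least of order $\varepsilon^{-2}$ periods. The alternative is to ignore the sellers.

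**Proposition 3.** *Suppose the DM follows $\alpha^*$ except in periods bought by sellers. If each seller's plan earns nonnegative expected profit given $\mathbf v$ and $\mathbf p$, then the delay is at most $1/\varepsilon+C$.*

*Proof.* Revenues sum to at most one, so the expected number of forced inspections is at most $1/\varepsilon$. Voluntary inspections never raise $\Sigma$ and never contribute to $k_+^j$. A forced inspection of a good item raises $\Sigma$ by at most $d$ in expectation. A forced inspection of a bad item adds at most one to $k_+^j$. Now apply part 2 of Lemma 1. $\square$

## 6 Summary and discussion

A DM can make her choice nearly immune to a grab for attention, but halving her exposure roughly quadruples her delay. In the setting studied here, the least costly protection is, to leading order, drift-diffusion for two items and, under IIA, softmax for more. A DM who cares only about her worst-case time does better to tolerate cheap manipulation than to deter it. Protection makes sense when the integrity of the selection has value of its own, as in a trial or a procurement.

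Stationarity matters for these results. It ties attention to news through (3), and the lower bounds do not cover a DM who remembers which signals were forced on her. The constants rely on binary signals, and optimality is established only as $\varepsilon\to0$. For three or more items without IIA, I have not closed the $\log\log$ gap in Proposition 2.

## References

- Aspnes, J. and M. Herlihy (1990). Fast randomized consensus using shared memory. *Journal of Algorithms* 11(3), 441–461.
- Candelas, S., N. Immorlica, and B. Lucier (2026). Subsidizing sequential search. arXiv:2605.28985.
- Cleve, R. and R. Impagliazzo (1993). Martingales, collective coin flipping and discrete control processes. Manuscript.
- Davis, B. (1990). Reinforced random walk. *Probability Theory and Related Fields* 84(2), 203–229.
- Fudenberg, D., P. Strack, and T. Strzalecki (2018). Speed, accuracy, and the optimal timing of choices. *American Economic Review* 108(12), 3651–3684.
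- Gossner, O., J. Steiner, and C. Stewart (2021). Attention please! *Econometrica* 89(4), 1717–1751.
- Gottfried, T. and S. Grosskinsky (2024). Tails of explosive birth processes and applications to non-linear Pólya urns. arXiv:2406.15006.
- Khorasgani, H. A., H. K. Maji, and T. Mukherjee (2019). Estimating gaps in martingales and applications to coin-tossing: Constructions and hardness. arXiv:1907.01694.
- Liang, A., X. Mu, and V. Syrgkanis (2022). Dynamically aggregating diverse information. *Econometrica* 90(1), 47–80.
- Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.
- Oliveira, R. (2008). Balls-in-bins processes with feedback and Brownian motion. *Combinatorics, Probability and Computing* 17(1), 87–110.
- Ratcliff, R. (1978). A theory of memory retrieval. *Psychological Review* 85(2), 59–108.

# Appendix

## A Proofs

### A.1 Proofs for Section 2

*Proof of the Accounting Lemma.* If $i$ is good and $j$ is bad, then $p^i_t-p^j_t$ rises with probability $\lambda$ whichever of the two is inspected. Observed at those periods, it is a possibly stopped copy of the walk of a good item. This proves part 3. With $i=i^*$, it also shows that $j$ is inspected at most $(p^j-p^*)^+/d+C$ times in expectation while $p_t^j\ge p_t^{i^*}$.

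Let $k$ count inspections of good items before $\tau_N$. Each raises the sum of their assessments by $d$ in expectation, and this sum is bounded above before $\tau_N$. So $\mathrm Ek<\infty$. When $\tau_N$ is almost surely finite, Wald's identity gives
$$d\,\mathrm Ek=\mathrm E\max_{j\text{ good}}p_{\tau_N}^j-p^*+\mathrm EG_N.\tag{7}$$
Moreover, $-G_N$ is at most the sum over good items of the largest fall of the walk below its start. That sum has mean at most $C$.

If all items are good, then $k=\tau_N$ and the maximum in (7) is $N$. Under $\alpha^*$, $G_N\le0$, because inspecting a leader never raises $\Sigma$. Part 1 follows.

For part 2, assume that each $\mathrm Ek_+^j$ is finite, as it is for $\alpha^*$. Then $\tau_N$ is finite. Put
$$b_N=\frac1d\Big(N-p^*+\sum_{j\text{ bad}}(p^j-p^*)^+\Big).$$
The bounds above give $\mathrm E\tau_N\le b_N+\mathrm EG_N/d+\sum_j\mathrm Ek_+^j+C$.

Under $\alpha^*$, a bad item is chosen with probability $O(\rho^N)$, so (7) gives $d\,\mathrm Ek\ge N-p^*-C-o(1)$. Also, no good item is inspected until every bad item is at or below $p^*$. The walk of a bad item $j$ needs $(p^j-p^*)^+/d$ steps in expectation to get there. Hence $\mathrm E\tau_N(\alpha^*)\ge b_N-C-o(1)$. $\square$

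*Proof of the Small Steps Lemma.* The assessment of an item that is inspected infinitely often tends to infinity. If there are two such items, then $G_N\to\infty$. But $G_N$ has an integrable lower bound, so Fatou's lemma and Lemma 1 give $\mathrm E\liminf G_N\le d\Delta(\beta)$. The winner is therefore unique, and evaluating $\lim G_N$ gives (1).

For the walk $(\pi_k)$ of a good item, put $X_k=(1-\eta)dk-(\pi_k-\pi_0)$. By Hoeffding's lemma, $\exp(2\eta dX_k)$ is a supermartingale, so $\mathrm E\sup_kX_k\le1/(2\eta d)$. A loser that is inspected $k$ times gains at least $(1-\eta)dk-\sup X$. Thus (2) follows from (1).

Finally, if $\nabla(\mathbf p)$ denotes the left side of (3), then $L_iu^j(\mathbf p)=\lambda\nabla(\mathbf p)-(1-\lambda)\nabla(\mathbf p-\mathbf 1_i)$. Since $\nabla$ is bounded, iterating gives the series. The bound follows from $\lambda(1-\rho)=d$. $\square$

### A.2 Proofs for Section 3

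*Proof of Theorem 1, upper bound.* Let $R=\lceil1/(2\eta)\rceil$. If one item is bad, then $G_N=0$ and $\mathrm Ek_+^j\le R/d$, so the added time is $O(R)$. The good item is chosen with probability tending to one, so all effects vanish.

Let both items be good. Define $U$ by $U(-z)=1-U(z)$ and the increments
$$g(z)=U(z+1)-U(z)=\begin{cases}\nu(1-\lambda\rho^{R-z})&\text{if }0\le z\le R,\\ \nu(1-\lambda)\rho^{z-R}&\text{if }z\ge R.\end{cases}$$
Choose $\nu$ so that $U(\infty)=1$. This means $1/(2\nu)=R+(1-\lambda)\rho^R/(1-\rho)$, and so $\nu\le\eta$.

Put $e^1=\lambda g(z)-(1-\lambda)g(z-1)$ and $e^2=\lambda g(z-1)-(1-\lambda)g(z)$. Substitution gives
$$(e^1,e^2)=\begin{cases}d\,g(0)\,(1,1)&\text{if }z=0,\\ d\nu\,(1-\rho^{R-z},\,1)&\text{if }1\le z\le R,\\ d\nu\,(0,\,\rho^{z-R})&\text{if }z>R,\end{cases}$$
and negative $z$ are symmetric. Hence $\beta^1e^1=\beta^2e^2$ under the band strategy, and $U(z_t)$ is a bounded martingale. It converges, so $z_t\to\pm\infty$ and $U$ is the limiting demand for item 1. All effects are at most $d\nu\le\varepsilon$.

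For $|z|<R$, let $n(z)$ be the expected number of periods spent at $z$. Each such period moves $U$ by at least $g(|z|)\ge\lambda\nu$. The submartingale $|U(z_t)-U(z)|$ is bounded by one, so $n(z)\le1/(\lambda\nu)$. The variance of $\lim U(z_t)$ is at most $1/4$, so $\sum_{|z|<R} n(z)g(|z|)^2\le1/4$. Together these yield
$$\sum_{|z|<R}n(z)\le\frac1{4\nu^2}+\frac C\nu=R^2+O(R).$$
The drift of $\Sigma=\min(p^1,p^2)$ is at most $d/2$ inside the band and zero outside. By Lemma 1, the delay is at most $R^2/2+O(R)$. $\square$

*Proof of Proposition 1.* By (2), $\eta^2W\le1/8+o(1)$. Then (6) and the inequality $\eta^2-x^2\le2\eta(\eta-|x|)$ imply
$$\mathrm E\sum_tu_t(1-u_t)\big(\eta^2-(u_{t+1}-u_t)^2\big)\to0.$$
The steps are at most $\eta$, so the rescaled martingale and its quadratic variation are jointly tight. Any limit $(Y,A)$ is continuous, $Y$ and $Y^2-A$ are martingales, and $dA_s\le ds$. The display gives $\int Y_s(1-Y_s)(ds-dA_s)=0$. Thus $A_s=s$ until $Y$ hits $\{0,1\}$, where it stays because it is a martingale in $[0,1]$. Lévy's characterization completes the proof. $\square$

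### A.3 Proofs for Section 4

*Proof of the Race Lemma.* Let all items be good. A *state* is a pair consisting of an item and a level.

*Step 1: attention within a subset.* Suppose $\mathbf p$ and $\mathbf p'$ agree on a set $S$ of items, and both give $S$ positive probability. Pass from $\mathbf p$ to $\mathbf p'$ by changing the other coordinates one at a time. By IIA, changing coordinate $l$ preserves the conditional distribution on $S$, unless $l$ then receives probability one. If that happened, IIA would keep the support within the already changed coordinates at all later steps, and $S$ would have probability zero at $\mathbf p'$. So the conditional distribution on $S$ depends only on the levels in $S$.

It is defined for all such levels. Indeed, if the other items start far enough behind, then by (1) some item in $S$ is eventually inspected with positive probability.

For states of different items, write $\mathsf a\succeq\mathsf b$ if $\mathsf a$ has positive probability within the pair. This relation is complete. It is transitive on states of three different items: if $\mathsf a\succeq\mathsf m\succeq\mathsf b$, then $\mathsf a$ has positive probability within the triple.

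Call a set $\mathcal U$ of states *closed* if $\mathsf a\succeq\mathsf b\in\mathcal U$ implies $\mathsf a\in\mathcal U$. While some item is in a closed set, no item outside it is inspected.

*Step 2: a closed set $\mathcal U$ that contains all high states of one item contains every state.* Started at a suitable fixed level, that item stays in $\mathcal U$ forever with probability at least $1-\rho$. A rival that starts outside $\mathcal U$ then wins with probability at most $\rho$, however far ahead it starts. By (1), $\mathcal U$ contains all high states of every item.

Suppose some state lies outside $\mathcal U$. By Step 1 it is inspected at some profile, so every item has a state outside $\mathcal U$. Let $z^j$ be the highest one for item $j$, and choose $i$ with $u^i(\mathbf z)\le1/2$. From $\mathbf z+\mathbf 1_i$, only $i$ is inspected until it returns to $z^i$, which it does with probability $\rho$. Thus
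$$u^i(\mathbf z+\mathbf 1_i)-u^i(\mathbf z)=(1-\rho)(1-u^i(\mathbf z))>\eta,$$
contradicting (3).

*Step 3: the lowest class.* Let $\mathcal B$ be the set of states that can be reached from every state by a $\succeq$-chain. Its complement is closed. Almost surely, if a loser ends in state $\mathsf b$, then all high states of the winner are $\succeq\mathsf b$. Applying Step 2 to the states from which $\mathsf b$ can be reached gives $\mathsf b\in\mathcal B$. By (1), any item can lose at an arbitrarily high level, provided that a rival starts much higher still. So $\mathcal B$ contains arbitrarily high states of every item.

Take $\mathsf a,\mathsf b\in\mathcal B$ belonging to different items. Some chain from $\mathsf a$ to $\mathsf b$ visits a third item; take a shortest such chain. It has three consecutive states of different items, and the middle one, $\mathsf m$, can be deleted by transitivity. By minimality, $\mathsf m$ is the only state of a third item. If two states preceded or followed $\mathsf m$, the one next to $\mathsf m$ could be deleted instead, contradicting minimality. So the chain is $\mathsf a\succeq\mathsf m\succeq\mathsf b$, and $\mathsf a\succeq\mathsf b$. Likewise $\mathsf b\succeq\mathsf a$.

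*Step 4: weights.* On $\mathcal B$, the pairwise odds $O(\mathsf a,\mathsf b)$ are thus positive and finite. By Step 1, $O(\mathsf a,\mathsf m)O(\mathsf m,\mathsf b)=O(\mathsf a,\mathsf b)$ for three different items. Fix reference states $\mathsf m_1,\mathsf m_2,\mathsf m_3\in\mathcal B$ of different items, and give them values of $h$ inversely proportional to their probabilities within the triple. For $\mathsf a\in\mathcal B$, set $h(\mathsf a)=O(\mathsf m_l,\mathsf a)h(\mathsf m_l)$, using any reference state of another item. The product rule shows that this is well defined and that $O(\mathsf a,\mathsf b)=h(\mathsf b)/h(\mathsf a)$. Set $h=0$ outside $\mathcal B$.

Finally, if $\sum_{x\ge0}h_j(x)=\infty$, then the walk of $j$ takes infinite time in the race. It could then never be the only item inspected infinitely often, contradicting (1) when it starts far ahead. $\square$

I next record some properties of a single walk in the race. Let
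$$H(x)=\sum_{y\ge x}h(y),\qquad Q(x)=\sum_{y\ge x}h(y)^2,\qquad V(x)=\frac1{d^2}\sum_{y,z\ge x}h(y)h(z)\rho^{|y-z|}.$$
Note that $Q/d^2\le V\le Q/d^3$. Starting from $x$, the time spent at levels $y\ge x$ is $S_x=\sum_{y\ge x}h(y)\ell_y$, where the $\ell_y$ are the occupation times of the unit-rate walk. The Markov property gives $\mathrm E\ell_y=1/d$ and $\mathrm E\ell_y\ell_z=(1+\rho^{|y-z|})/d^2$. So $S_x$ has mean $H(x)/d$ and variance $V(x)$.

A forced inspection of $i$ removes its first wait. Let $T'$ be its time after that wait, $f$ the density of its total time, and $M$ the least total time of a rival. If $h=h_i(p^i)>0$, then
$$L_iu^i=\mathrm E\big[\mathbf 1_{T'<M}\,e^{-(M-T')/h}\big]=h\,\mathrm Ef(M).\tag{8}$$
The outer equality holds trivially when $h=0$. The effects on rivals are nonpositive and sum to $-L_iu^i$.

**Lemma 4.** *Consider a sequence of triples $(h,x,s)$ with $H(x)<\infty$, $V(x)/s^2\to\sigma^2<\infty$, and $\sup_{y\ge x-k}h(y)=o(s)$ for each fixed $k$. Then $(T_x-H(x)/d)/s$ converges in law to $N(0,\sigma^2)$. If $\sigma>0$, the densities converge uniformly.*

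*Proof.* Except with probability $\rho^k$, the walk stays above $x-k$. The mean time spent at the $k$ levels below $x$ is $o(s)$. Hence $(T_x-S_x)/s\to0$ in probability. If $\sigma=0$, Chebyshev's inequality finishes the proof.

Otherwise, write $S_x=\sum_{y\ge x}\xi_y$, where $\xi_y$ is the part accrued between the first visits to $y$ and $y+1$. These parts are independent. The passage from $y$ visits $y-k$ with probability at most $\rho^k$, and then spends there at most an exponential time with mean $h(y-k)/d$. So
$$\|\xi_y\|_4\le C\sum_{k=0}^{y-x}\rho^{k/4}h(y-k).$$
Young's inequality gives $\sum_y\mathrm E\xi_y^4\le C\sum_{y\ge x}h(y)^4=o(s^4)$, and Lyapunov's theorem applies.

Given the path, $T_x$ is a sum of independent exponentials that includes one with mean $h(y)$ for each $y\ge x$. When each such $h(y)^2$ is at most $Q(x)/4$, concavity of the logarithm gives
$$|\mathrm Ee^{\mathrm i\omega T_x}|\le\prod_{y\ge x}\big(1+\omega^2h(y)^2\big)^{-1/2}\le\big(1+\omega^2Q(x)/4\big)^{-2}.\tag{9}$$
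Fourier inversion and dominated convergence yield uniform convergence of the densities. $\square$

*Proof of Theorem 2, upper bound.* Under softmax, part 3 of Lemma 1 gives $\mathrm Ek_+^j\le\sum_{z\ge1}e^{-\theta z}/d\le C/\theta$. Bad items are thus inspected finitely often. The good items run the race with $h(x)=e^{-\theta x}$, whatever the assessments of the bad ones. Note that $T_x$ has the law of $e^{-\theta x}T_0$.

*Manipulability.* As $\theta\to0$, Lemma 4 applies with $x=0$, $s=(2\theta d^3)^{-1/2}$, and $\sigma=1$. Put $\mu=H(0)/d$, so that $\mu/s\to\infty$. Normalize $p^i=0$. A rival's standardized time is
$$\frac{e^{-\theta p^j}T_0^j-\mu}s=\gamma_j\frac{T_0^j}\mu+\frac{T_0^j-\mu}s,\qquad\text{where }\gamma_j=(e^{-\theta p^j}-1)\frac\mu s.$$
Along any sequence of profiles, pass to a subsequence on which each $\gamma_j$ converges in $[-\infty,\infty]$. Set $\gamma_j=\infty$ for bad items. By (8), $sL_iu^i\to\mathrm E\phi(\min_j(\gamma_j+Z_j))\le\kappa_I$. Therefore
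$$m\le(1+o(1))\,\kappa_I\sqrt{2\theta d^3}.\tag{10}$$

*Delay.* Let $Y^j$ be the largest gain in the assessment of a good loser $j$. Then $G_N\le p^*-p^{j^*}+\sum_jY^j$.

We have $\mathrm ET_0\le C/\theta$. Also $\mathrm E[1/T_0]\le C\theta$, since $eT_0$ exceeds a sum of $\lfloor1/\theta\rfloor$ independent unit exponentials. By Markov's inequality, an item starting $k$ levels below $p^*$ wins with probability at most $e^{-\theta k}\,\mathrm ET_0\,\mathrm E[1/T_0]\le Ce^{-\theta k}$. Thus $\mathrm E[p^*-p^{j^*}]\le C/\theta$.

Now normalize $p^j=0$ and take $k\ge1/\theta$. Let $A$ be the time that $j$ needs to reach $k$, and $A'$ its remaining time. Applied to levels $0,\dots,k-1$, the argument for (9) bounds the density of $A$ by $C\sqrt\theta$. If $j$ reaches $k$ and loses, then $M-A'<A\le M$. Since $A$, $A'$, and $M$ are independent, this has probability at most $C\sqrt\theta\,\mathrm EA'\le C\theta^{-1/2}e^{-\theta k}$.

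Sum this bound over $k\ge\log(1/\theta)/(2\theta)$, and use that there are at most $I-1$ losers. Lemma 1 gives
$$\Delta\le\frac{(I-1)\log(1/\theta)}{2d\theta}+\frac C\theta .$$
Together with (10), this proves the upper bound. $\square$

*Proof of Theorem 2, lower bound.* Let the delay be finite, let all items be good, and take the functions $h_j$ from the Race Lemma. I index levels by remaining time. For small $r>0$, define
$$x_j(r)=\max\{x:H_j(x)\ge r\},\qquad \hat h_j(r)=h_j(x_j(r))>0,\qquad q_j(r)=\int_0^r\hat h_j,\qquad q=\max_jq_j.$$
Then $q_j(H_j(x))=Q_j(x)$.

*Step 1: no single wait is large.* I claim that there is $r_0>0$, which may depend on $\beta$, such that
$$\hat h_j(r)\le C\varepsilon\sqrt{q(r)}\qquad\text{for all $j$ and all } r\le r_0.\tag{11}$$

Take $j=1$. Let $F(x,y)=\Pr(T_y^2<T_x^1)$ and $\zeta(x,y)=\sqrt{Q_1(x)+Q_2(y)}$. By (1), $F$ is the limit of $u^2$ as the other assessments tend to $-\infty$. So $|L_iF|\le\varepsilon$, and the steps of $F$ are at most $\eta$. Applying (8) to each of the two items gives
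$$h_1(x)L_2F=-h_2(y)L_1F\le\varepsilon h_2(y).\tag{12}$$

Fix $J$ with $\rho^J\le0.01$. From $x+J$, the walk stays above $x$ with probability at least $0.99$. Its time at levels $\ge x$ differs from $H_1(x)/d$ by at most $C\sqrt{Q_1(x)}$ in expected absolute value. Hence $|T_{x+J}^1-H_1(x)/d|\le C\sqrt{Q_1(x)}$ with probability at least $0.95$, and likewise for item 2. Since $|F(x+J,y+J)-F(x,y)|\le2J\eta$,
$$F(x,y)\in[1/4,3/4]\quad\text{implies}\quad|H_1(x)-H_2(y)|\le C\zeta(x,y).\tag{13}$$

Suppose $|F(x,y)-1/2|\le\eta$, and let $y'$ be the last level with $F(x,y')\le3/4$. Telescoping gives $\sum_{z=y}^{y'-1}L_2F(x,z)\ge d/5$. Summing (12) and applying (13) at both ends yields
$$h_1(x)\,d/5\le\varepsilon\big(H_2(y)-H_2(y')\big)\le C\varepsilon\zeta(x,y).$$
By symmetry,
$$|F(x,y)-1/2|\le\eta\quad\text{implies}\quad h_1(x),\,h_2(y)\le C\varepsilon\zeta(x,y).\tag{14}$$

Follow the lattice path that raises $x$ when $F>1/2$ and raises $y$ otherwise. Both coordinates tend to infinity, and eventually $|F-1/2|\le\eta$ throughout. For small $r$, this part of the path contains a point $(x,y)$ with $x=x_1(r)$. Write $\zeta=\zeta(x,y)$, and continue to the first point $(x',y')$ at which $\zeta(x',y')\le\zeta/2$.

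By (14), $\zeta(x',y')\ge\zeta/3$. Also by (14), a step that lowers $H_1+H_2$ by $h$ lowers $\zeta(\cdot,\cdot)$ by at most $C\varepsilon h$. So $H_1+H_2$ has fallen by at least $c\zeta/\varepsilon$. By (13), both $H_1(x')$ and $H_2(y')$ are then at most $H_1(x)-\zeta\le H_1(x+1)<r$. Therefore $\zeta^2/9\le2q(r)$, and (14) gives (11).

*Step 2: the sharp bound.* By (11), $\sqrt q$ is $C\varepsilon$-Lipschitz on $[0,r_0]$. For $r\le r_0/2$, put $s=\sqrt{q(r)/d^3}\le C\varepsilon r$. I claim that, uniformly in $\beta$ and $r$,
$$q_i(r)=q(r)\quad\text{implies}\quad\hat h_i(r)\le(1+o(1))\,\varepsilon s/\kappa_I.\tag{15}$$

It suffices to check this along a subsequence of any sequence with $\varepsilon\to0$. We may thus assume that $i$ is fixed and $V_j(x_j(r))/s^2\to\sigma_j^2$ for every $j$. By (11) and the bounds on $V$, each $\sigma_j\le1$, and $\sigma_i^2\ge d$.

Fix real numbers $\gamma_j$ with $\gamma_i=0$, and start each $j$ at $x_j(r+d\gamma_js)$. By (11) and the Lipschitz bound, $h_j=O(\varepsilon s)$ at this level and above. By induction, the same holds at any fixed number of levels below. The shift by $d\gamma_js$ changes $Q_j$ by $O(\varepsilon s^2)$. By the triangle inequality for the quadratic form $V_j$, it changes $\sqrt{V_j}$ by $o(s)$.

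Lemma 4 now shows that $(T^j-r/d)/s$ converges in law to $\gamma_j+\sigma_jZ_j$, with uniform convergence of densities for $j=i$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Then (8) gives
$$\liminf\frac{\varepsilon s}{\hat h_i(r)}\ge\mathrm E\,\phi_{\sigma_i}\Big(\min_{j\ne i}(\gamma_j+\sigma_jZ_j)\Big).$$
The supremum of the right side over $\gamma$ is at least $\kappa_I$. Indeed, raising each variance to one by adding independent normal noise merely averages this expression over random shifts of $\gamma$. This proves (15).

Almost everywhere, $q'=\hat h_i$ for some $i$ attaining the maximum. Integrating (15) gives, for all $j$ and all $r\le r_0/2$,
$$q_j(r)\le\theta r^2/2,\qquad\text{where }\theta=(1+o(1))\frac{\varepsilon^2}{2\kappa_I^2d^3}.\tag{16}$$

*Step 3: losers climb far.* Put $r_1=r_0/2$ and $r_2=r_1\varepsilon\log(1/\varepsilon)$, and start each $j$ at $x_j(r_1)$. As in Step 2, Lemma 4 shows that its total time is $r_1/d+O_P(\varepsilon r_1)$, where $O_P$ denotes boundedness in probability. Its time after first reaching $x_j(r_2)$ is $r_2/d+O_P(\varepsilon r_2)$. Since $r_2/(\varepsilon r_1)\to\infty$, with probability tending to one every item reaches $x_j(r_2)$ before the race ends. The expected subsequent fall is at most $C$. By (1),
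$$d\,\Delta(\beta)\ge(1-o(1))(I-1)\min_j\big(x_j(r_2)-x_j(r_1)\big)-C.$$

Let $\Lambda=\log(r_1/r_2)\sim\log(1/\varepsilon)$. Integration by parts and (16) give $\int_{r_2}^{r_1}\hat h_j(r)r^{-2}\,dr\le\theta(\Lambda+1/2)$. Each level contributes at most one to the integral of $1/\hat h_j$. Hence
$$x_j(r_2)-x_j(r_1)+1\ge\int_{r_2}^{r_1}\frac{dr}{\hat h_j(r)}\ge\int_{r_2}^{r_1}\Big(\frac2{\theta r}-\frac{\hat h_j(r)}{\theta^2r^2}\Big)dr\ge\frac{\Lambda-1/2}\theta .$$
Substituting $\theta$ from (16) completes the proof. $\square$

*Proof of Proposition 2.* The lower bound is (4). For the upper bound, let $R=\lceil\theta^{-1/2}\log(1/\theta)\rceil$. Consider the strategy that inspects the leader when it is at least $R$ ahead of every other item, and follows softmax otherwise. Under both this strategy and softmax, $\beta^j\le e^{-\theta z}\beta^i$ whenever $z=p^i-p^j\ge0$. In particular, $\mathrm Ek_+^j\le C/\theta$.

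*Separation.* Observe the distance between two good items at the periods when it moves. For $1\le K\le1/\theta$, its outward drift is at least $c\theta K$ at all distances $\ge K$, and it is nonnegative everywhere. By comparison with a biased walk, it falls from $2K$ or more to $K$ with probability at most $e^{-c\theta K^2}$.

Let $K_0=\lceil\theta^{-1/2}\rceil$. For $K_0\le k<R$, the same comparison shows that a move from $k$ is the last one from $k$ with probability at least $c\theta k$. For $k<K_0$, this probability is at least $c/K_0$, since it suffices to reach $2K_0$ before returning and then never fall to $K_0$. Summing the reciprocals, the expected number of moves from distances below $R$ is at most $C\theta^{-1}\log\log(1/\theta)$.

*Delay.* In each period, let $i$ be a highest good item. Another good item can be inspected only if $p_t^i-p_t^l<R$ for some $l\ne i$, and then with probability at most $\beta^i$. It therefore suffices to count the inspections of $i$ in such periods. For good $l$, these were just bounded. For bad $l$, part 3 of Lemma 1 bounds them by $\sum_{z<R}\min(1,e^{\theta z})/d\le C/\theta$.

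Since inspecting $i$ never raises $\Sigma$, Lemma 1 gives $\Delta\le C\theta^{-1}\log\log(1/\theta)$. The same counts show that eventually a single good item receives all attention. So limiting demands $\tilde u^j$ exist and sum to one.

*Manipulability.* Let $u^j$ be the limiting softmax demand for a good item $j$. It does not depend on the assessments of bad items, and $L_ju^j\ge0$. Under the modified strategy, $u^j(\mathbf p_t)$ is therefore a submartingale until another good item leads all items by at least $R$. At that time $u^j\le\delta:=e^{-c\theta R^2}$, by the separation bound. If that time never comes, $j$ wins.

Hence $\tilde u^j\ge u^j-\delta$ for all $j$, and so $|\tilde u^j-u^j|\le I\delta=o(\sqrt\theta)$ at every profile. By (10), $m\le C\sqrt\theta$. Take $\theta=c\varepsilon^2$. $\square$
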